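\documentclass[final,3p,times,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sw}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Convergence for the Semi-Discrete WaveHoltz Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The WaveHoltz iteration solves a Helmholtz problem by filtering solutions of the wave equation in time. Rotem, Runborg and Appel\"o proved that its semi-discrete version converges if the discretization matrix is diagonalizable, with eigenvalues that lie in the closed left half-plane and differ from $\pm i\omega$. They also bounded the rate in terms of a parabolic distance. We give a short, elementary proof of their full theorem, with an explicit value for its universal constant. The square of the filter transfer function is a weighted sum of the squares of three Fourier coefficients, so Bessel's inequality bounds it on the whole half-plane at once. For non-resonant discretizations that are dissipative in some inner product, the same argument gives a two-step contraction without diagonalizability.
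\end{abstract}

\end{frontmatter}

\section{Introduction}
Time-harmonic waves of frequency $\omega>0$, in a medium with wave speed $c$ and source $f$, are described by the Helmholtz equation
\begin{equation}\label{eq:helmholtz}
\nabla\cdot(c^2(x)\nabla\hat u)+\omega^2\hat u=f(x).
\end{equation}
At high frequency its discretizations are large and indefinite, and classical iterative solvers perform poorly on them \cite{EG}. One remedy is to work with the wave equation instead, as is done in controllability methods \cite{BGP} and in time-domain preconditioning \cite{Stolk}. The WaveHoltz iteration of Appel\"o, Garcia and Runborg \cite{AGR} belongs to this family. Each step evolves the wave equation for one period and takes a weighted time average of the result.

Convergence is governed by a scalar filter transfer function $\hat\beta$. Energy conserving problems only require bounds for $\hat\beta$ on the imaginary axis. There its real part was estimated in \cite{AGR} and its modulus in \cite{GAR}. The bounds of \cite{AGR} also enter the analysis of the whole-space problem by Runborg and Backman \cite{RB}. Dissipative discretizations require a bound on the entire left half-plane, and this was supplied by Rotem, Runborg and Appel\"o \cite{RRA}.

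The proof in \cite{RRA}, which is the only one we know of, treats several regions separately. On the imaginary axis it uses a sharpened form of \cite[Lemma 2.2]{GAR}. Near the points $\pm i$ it expands $|\hat\beta|^2$ in parabolic coordinates and bounds the Taylor remainder. Far from the origin it uses the decay of $\hat\beta$. The remaining region is handled by the maximum modulus principle, after a study of its boundary.

In this paper we replace all of these steps by one identity and one application of Bessel's inequality. If $c_k$ are the Fourier coefficients of $s\mapsto e^{zs}$ on $[0,2\pi]$, then
\[
\hat\beta=c_1+c_{-1}-\tfrac12c_0
\qquad\text{and also}\qquad
\hat\beta^2=c_1^2+c_{-1}^2+\tfrac14c_0^2 .
\]
For $\Re z\le0$ the second formula and Bessel's inequality immediately give $|\hat\beta|\le1$. The rate of convergence comes from keeping the terms $c_{\pm2}$ in the same inequality. No complex function theory is needed, and no earlier estimate of $\hat\beta$.

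Theorem~\ref{thm:main}, the parabolic distance and the routine reduction to $\hat\beta$ by diagonalization are all due to \cite{RRA}. The first formula above is the complex form of the three-term sinc expression in \cite[Appendix A]{AGR}. On the imaginary axis the second is an elementary relation between squared sinc functions, for which we claim no novelty. Our contribution is to combine it, for complex $z$, with Bessel's inequality. Orthogonality in time is itself a classical tool in semigroup theory, see for example \cite{Pruss}.

Section~\ref{sec:setup} recalls the iteration and derives its error equation. Section~\ref{sec:theory} states and proves the theorem, and extends the argument to dissipative matrices that need not be diagonalizable.

\section{The Discrete Helmholtz Problem and the Iteration}\label{sec:setup}
We follow the notation of \cite{RRA}. Written as a first order system and discretized in space, \eqref{eq:helmholtz} takes the form
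\begin{equation}\label{eq:discrete}
i\omega\hat w_h=A\hat w_h-F,\qquad A\in\C^{m\times m},\quad F\in\C^m .
\end{equation}
With $T=2\pi/\omega$, the semi-discrete WaveHoltz iteration is
\begin{equation}\label{eq:iteration}
\hat w_h^{(n+1)}=\frac2T\int_0^T\Big(\cos(\omega t)-\frac14\Big)w_h(t)\,dt,
\qquad
\frac{dw_h}{dt}=Aw_h-Fe^{i\omega t},\quad w_h(0)=\hat w_h^{(n)}.
\end{equation}
Suppose that $\hat w_h^\star$ solves \eqref{eq:discrete}, and let $\hat e_h^{(n)}=\hat w_h^{(n)}-\hat w_h^\star$. The solution of the differential equation in \eqref{eq:iteration} is $w_h(t)=e^{i\omega t}\hat w_h^\star+e^{tA}\hat e_h^{(n)}$, and the filter maps $e^{i\omega t}$ to $1$. After the substitution $s=\omega t$ we therefore obtain
\begin{equation}\label{eq:error}
\hat e_h^{(n+1)}=\Sw_h\hat e_h^{(n)},\qquad \Sw_h=\hat\beta(A/\omega),\qquad
\hat\beta(z)=\frac1\pi\int_0^{2\pi}\Big(\cos s-\frac14\Big)e^{zs}\,ds .
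\end{equation}

\section{Convergence Theory}\label{sec:theory}
Two assumptions are made on the eigenvalues $\lambda_1,\dots,\lambda_m$ of $A$.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} (Stability.) $\Re\lambda_j\le0$ for all $j$.
\item\label{A2} (Non-resonance.) $\lambda_j\ne\pm i\omega$ for all $j$.
\end{enumerate}
By \ref{A2}, equation \eqref{eq:discrete} has exactly one solution $\hat w_h^\star$. The gap between the scaled eigenvalues and $\pm i$ is measured by the parabolic distance
\[
d(z_1,z_2)=|\Re(z_1-z_2)|+\alpha|\Im(z_1-z_2)|^2,\qquad \alpha=\frac{2\pi^2-3}{12\pi}.
\]
All we need to know about this constant is that $0<\alpha<4/9$. The upper bound follows from $\pi<22/7$, since $\alpha=\frac\pi6-\frac1{4\pi}<\frac{11}{21}-\frac7{88}=\frac{821}{1848}<\frac49$.

\begin{theorem}[Rotem, Runborg and Appel\"o \cite{RRA}]\label{thm:main}
Let $A=R\Lambda R^{-1}$ with $\Lambda$ diagonal, and let \ref{A1} and \ref{A2} hold. Set
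\[
\varepsilon=\min_j\min\{d(\lambda_j/\omega,i),\,d(\lambda_j/\omega,-i)\}>0,
\qquad \delta=\frac1{900},
\]
and $r=\max\{1-\varepsilon,1-\delta\}\in(0,1)$. Then the iterates \eqref{eq:iteration} converge to $\hat w_h^\star$ from every initial guess. In any $p$-norm, $1\le p\le\infty$, and for all $n\ge0$,
\begin{align}
\|R^{-1}(\hat w_h^{(n+1)}-\hat w_h^\star)\|&\le r\,\|R^{-1}(\hat w_h^{(n)}-\hat w_h^\star)\|,\label{eq:onestep}\\
\|\hat w_h^{(n)}-\hat w_h^\star\|&\le\kappa(R)\,r^n\,\|\hat w_h^{(0)}-\hat w_h^\star\|,\label{eq:manysteps}
\end{align}
where $\kappa(R)=\|R\|\,\|R^{-1}\|$.
\end{theorem}

Two comments on the statement are in order.
\begin{itemize}
\item The theorem in \cite{RRA} asserts that some universal $\delta\in(0,1)$ exists, and its proof defines $\delta$ through a Taylor remainder that is not evaluated. Our value is chosen to keep the arithmetic simple and is not meant to be sharp.
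\item The proof shows that the spectral radius of $\Sw_h$ is at most $r$, and both estimates hold with the spectral radius in place of $r$.
\end{itemize}

\subsubsection*{Extension to Non-Diagonalizable Discretizations}
With upwind schemes in mind, the authors of \cite{RRA} ask for an analysis that avoids diagonalization and $\kappa(R)$. Our argument gives one if \ref{A1} is strengthened to an energy estimate. This result plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:energy}
Let \ref{A2} hold, and let $\langle\cdot,\cdot\rangle$ be an inner product on $\C^m$ such that $\Re\langle Au,u\rangle\le0$ for all $u$. In the corresponding norm, set $M=\max_\pm\|(A/\omega\mp iI)^{-1}\|$. Then, for all $n\ge0$,
\[
\|\hat w_h^{(n+2)}-\hat w_h^\star\|\le\frac{\|\hat w_h^{(n)}-\hat w_h^\star\|}{1+(1+M)^{-2}} .
\]
\end{proposition}

For large $M$, a fixed error reduction thus takes $O(M^2)$ iterations. Unlike Theorem~\ref{thm:main}, this bound does not capture the faster convergence caused by negative real parts.

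\subsection{Proof of Theorem~\ref{thm:main}}
The only input is Lemma~\ref{lem:bound} of Section~\ref{sec:lemmas}. Let $\eta=\min\{\varepsilon,\delta\}=1-r$. Fix $j$ and put
\[
z=\lambda_j/\omega,\qquad a=-\Re z\ge0,\qquad \rho=\min\{|z-i|,\,|z+i|,\,\tfrac1{20}\}>0 .
\]
Then $\eta\le a+\frac49\rho^2$. Indeed, if $\rho=\frac1{20}$ then $\frac49\rho^2=\delta$, and if $\rho=|z\mp i|$ then $\varepsilon\le d(z,\pm i)\le a+\frac49\rho^2$. Since $q=\rho/(1+\rho)\ge\frac{20}{21}\rho$, it follows that
\[
(1+2\pi a)(1+q^2)\ \ge\ 1+\frac{100}{49}\Big(a+\frac49\rho^2\Big)\ \ge\ 1+\frac{2\eta}{0.98}\ \ge\ \frac1{1-2\eta},
\]
where the last step uses $1-2\eta\ge0.98$. Lemma~\ref{lem:bound} now gives
\[
|\hat\beta(\lambda_j/\omega)|^2\le1-2\eta\le(1-\eta)^2=r^2 .
\]

By \eqref{eq:error} we have $R^{-1}\hat e_h^{(n+1)}=D\,R^{-1}\hat e_h^{(n)}$, where $D$ is diagonal with entries $\hat\beta(\lambda_j/\omega)$. In every $p$-norm, $\|D\|=\max_j|\hat\beta(\lambda_j/\omega)|\le r$. This is \eqref{eq:onestep}. The formula $\hat e_h^{(n)}=RD^nR^{-1}\hat e_h^{(0)}$ gives \eqref{eq:manysteps}, and convergence follows. \qed

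\subsection{Supporting Lemmas}\label{sec:lemmas}
For $z\in\C$ and integer $k$, let
\[
c_k=c_k(z)=\frac1{2\pi}\int_0^{2\pi}e^{zs}e^{-iks}\,ds .
\]
Then $\hat\beta(z)=c_1+c_{-1}-\frac12c_0$ by \eqref{eq:error}. Carrying out the integration shows that
\begin{equation}\label{eq:common}
(z-ik)\,c_k=\frac{e^{2\pi z}-1}{2\pi}\qquad\text{does not depend on }k .
\end{equation}

\begin{lemma}\label{lem:identity}
For $z\ne\pm i$,
\[
\hat\beta(z)^2=c_1^2+c_{-1}^2+\tfrac14c_0^2
\qquad\text{and}\qquad
c_{\pm1}=\Big(1\mp\frac{i}{z\mp i}\Big)c_{\pm2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:common}, $c_{\pm1}=zc_0/(z\mp i)$. Hence
\[
2c_1c_{-1}=\frac{2z^2c_0^2}{z^2+1}=c_0(c_1+c_{-1}),
\]
so the cross terms in $(c_1+c_{-1}-\frac12c_0)^2$ cancel. The second formula is the relation $(z\mp i)c_{\pm1}=(z\mp2i)c_{\pm2}$ from \eqref{eq:common}.
\end{proof}

\begin{lemma}\label{lem:bound}
Suppose that $a=-\Re z\ge0$ and $0<\rho\le\min\{|z-i|,|z+i|\}$, and let $q=\rho/(1+\rho)$. Then
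\[
|\hat\beta(z)|^2\le\frac1{(1+2\pi a)(1+q^2)} .
\]
\end{lemma}
\begin{proof}
The second formula of Lemma~\ref{lem:identity} gives $|c_{\pm1}|\le(1+1/\rho)|c_{\pm2}|$, that is, $q|c_{\pm1}|\le|c_{\pm2}|$. Also $(1+q^2)/4\le1$. By the first formula and Bessel's inequality,
\begin{equation}\label{eq:bessel}
\begin{aligned}
(1+q^2)|\hat\beta(z)|^2&\le(1+q^2)\big(|c_1|^2+|c_{-1}|^2+\tfrac14|c_0|^2\big)\\
&\le\sum_{k=-2}^{2}|c_k|^2\le\frac1{2\pi}\int_0^{2\pi}e^{-2as}\,ds=:N .
\end{aligned}
\end{equation}
The mean of a convex function is at most the average of its endpoint values, and $e^{-4\pi a}=1-4\pi aN$. Thus $N\le\frac12(1+e^{-4\pi a})=1-2\pi aN$, which means that $N\le1/(1+2\pi a)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:energy}}
Let $Z=A/\omega$, $C_k=c_k(Z)$ and $q=1/(1+M)$. The matrices $C_k$ commute with $Z$ and with each other, they satisfy \eqref{eq:common}, and $Z\mp iI$ is invertible. The computation in Lemma~\ref{lem:identity} therefore applies and gives
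\[
\Sw_h^2=C_1^2+C_{-1}^2+\tfrac14C_0^2,\qquad q\|C_{\pm1}u\|\le\|C_{\pm2}u\|\quad\text{for all }u\in\C^m .
\]
Dissipativity implies $\|e^{sZ}u\|\le\|u\|$ for $s\ge0$. As in \eqref{eq:bessel}, Bessel's inequality for $s\mapsto e^{sZ}u$ yields
\[
\|C_1u\|^2+\|C_{-1}u\|^2+\tfrac14\|C_0u\|^2\le\frac{\|u\|^2}{1+q^2}.
\]
The adjoint $Z^*$ is also dissipative, has the same $M$, and satisfies $c_k(Z^*)=C_{-k}^*$. So this bound remains true when each $C_k$ is replaced by $C_k^*$. By the Cauchy--Schwarz inequality, for all $u,v\in\C^m$,
\[
|\langle\Sw_h^2u,v\rangle|
=\big|\langle C_1u,C_1^*v\rangle+\langle C_{-1}u,C_{-1}^*v\rangle+\tfrac14\langle C_0u,C_0^*v\rangle\big|
\le\frac{\|u\|\,\|v\|}{1+q^2}.
\]
Hence $\|\Sw_h^2\|\le1/(1+q^2)$, and the claim follows from \eqref{eq:error}. \qed

\section{Conclusions}
We have derived the convergence theorem of \cite{RRA}, including its parabolic rate, from a sum-of-squares identity and Bessel's inequality for five Fourier coefficients. The two parts of the parabolic distance have separate sources. The linear term in the real part comes from the decay of $|e^{zs}|$ over one period. The quadratic term comes from the energy that a detuned mode places in the harmonics $\pm2$. Under the additional assumption of dissipativity, the argument applies directly to matrices. We have not considered the effects of time discretization or of Krylov acceleration.

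\begin{thebibliography}{9}

\bibitem{AGR}
D.~Appel\"o, F.~Garcia and O.~Runborg, \emph{WaveHoltz: Iterative solution of the Helmholtz equation via the wave equation}, SIAM J. Sci. Comput., 42 (2020), pp.~A1950--A1983; arXiv:1910.10148.

\bibitem{BGP}
M.~O. Bristeau, R.~Glowinski and J.~P\'eriaux, \emph{Controllability methods for the computation of time-periodic solutions; application to scattering}, J. Comput. Phys., 147 (1998), pp.~265--292.

\bibitem{EG}
O.~G. Ernst and M.~J. Gander, \emph{Why it is difficult to solve Helmholtz problems with classical iterative methods}, in Numerical Analysis of Multiscale Problems, Springer, 2012, pp.~325--363.

\bibitem{GAR}
F.~Garcia, D.~Appel\"o and O.~Runborg, \emph{Extensions and analysis of an iterative solution of the Helmholtz equation via the wave equation}, arXiv:2205.12349 (2022).

\bibitem{Pruss}
J.~Pr\"uss, \emph{On the spectrum of $C_0$-semigroups}, Trans. Amer. Math. Soc., 284 (1984), pp.~847--857.

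\bibitem{RRA}
A.~Rotem, O.~Runborg and D.~Appel\"o, \emph{Convergence of the semi-discrete WaveHoltz iteration}, arXiv:2407.06929 (2024).

\bibitem{RB}
O.~Runborg and E.~Backman, \emph{Convergence of the Waveholtz iteration on $\mathbb{R}^d$}, arXiv:2510.15606 (2025).

\bibitem{Stolk}
C.~C. Stolk, \emph{A time-domain preconditioner for the Helmholtz equation}, arXiv:2006.16861 (2020).

\end{thebibliography}

\end{document}
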